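# The Cost of Full Over-the-Air Aggregation: Handshakes versus Postponed Broadcasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under truncated channel inversion, an over-the-air federated learning server hears from a random subset of its $m$ devices in each round. The recent FedOAG algorithm works in this setting with two downlink messages: a short reply before the devices transmit, and a model broadcast postponed until afterwards. It never recovers the sum of one round's updates over all devices. We ask how many rounds such a full aggregate costs when many aggregates may be coded together. With a $b$-bit reply and uplinks that are active with probability at least $c$, the answer at high signal-to-noise ratio (SNR) is $\Theta_c(1+\ln(m/b))$. The lower bound covers arbitrary nonlinear codes, arbitrary delay, and an unlimited postponed broadcast. A cost independent of $m$ therefore requires a reply of $\Omega(m)$ bits. When the downlink is used only for scheduling, we determine the cost to first order as $\ln(m/b)/\ln\frac1{1-c}$. A logarithmic lower bound also holds at every SNR polynomial in $m$.

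## 1 Introduction

Over-the-air (OTA) computation lets a server receive the sum of many devices' updates in one transmission [1]. Fading limits this benefit. A device with a weak channel cannot invert it within its energy budget and stays silent [2], so the server receives only a partial sum.

Xiang, Michelusi, Eldar and Su [3] study this problem when the activation probabilities are unknown, heterogeneous and time-varying. Their algorithm, FedOAG, has each active device send everything it has accumulated since its last upload. Each round starts with a handshake, in which the active devices report one scalar each and the server replies with one scalar. It ends with a postponed model broadcast. Every update eventually arrives, but updates from different rounds arrive mixed together.

Is this mixing avoidable? The server could instead seek each *full aggregate*, the sum over all devices of the updates with a given index. The obvious method waits until each device has transmitted once. If uplinks are active with probability $c$, this takes about $\ln m/\lambda$ rounds, where

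$$\lambda\triangleq\ln\frac1{1-c}.$$

Almost all devices are idle during almost all of these rounds. A device needs only $1/c$ rounds per update on average, so coding across aggregates might be expected to remove the logarithm. The postponed broadcast might also help, since outdated channel knowledge is valuable in related networks [4, 5]. We show that neither removes it, and that the length of the handshake reply determines the order of the cost.

**Contributions.**

- We give an analog scheme, MatchAir, that uses a $b$-bit reply and $(1+o(1))\ln(m/b)/\lambda$ rounds per full aggregate. It needs no postponed broadcast and no channel statistics beyond $c$.
- We prove that every scheme needs $(1-o(1))\ln(m/b)/\bar\lambda$ rounds per aggregate, where
$$\bar\lambda\triangleq2\ln\Big(1+\frac1{\sqrt{1-c}}\Big)\le\lambda+\ln4 .$$
This holds for nonlinear codes of any length with an unlimited postponed broadcast.
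- For schemes that use the downlink only for scheduling, we replace $\bar\lambda$ by $\lambda$, which matches MatchAir to first order.

Here $c$ is fixed, the SNR is high, and $o(1)$ refers to $m/b\to\infty$. The underlying lower bounds are non-asymptotic.

**Organization.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents MatchAir, and Section 5 gives the lower bounds. Section 6 evaluates the constants and Section 7 concludes. Complete proofs are in the appendices.

**Notation.** Logarithms are natural. $H$, $h$ and $I$ denote entropy, differential entropy and mutual information. For $S\subseteq[m]$, $S^c$ is its complement and $w_S=(w_i)_{i\in S}$. The random set $S_p$ contains each device independently with probability $p$. Subscripts on $O$, $\Omega$ and $\Theta$ list the parameters on which the constants depend.

## 2 Related Work

| Work | Current states used by devices | Later feedback | Result on full aggregates |
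|---|---|---|---|
| Opportunistic computation [6, 7] | Global schedule | None | Rate bounded away from zero as $m$ grows |
| Two-user erasure channel [5] | None | Past states | Feedback can increase capacity |
| FedOAG [3] | Own state and one scalar | Global model | Not recovered |
| This paper | Own state and $b$ bits | Unlimited | $\Theta_c(1+\ln(m/b))$ rounds each |

*Table 1: Channel knowledge in the closest work.*

Nazer and Gastpar [1] developed coding for computation over multiple-access channels, and Jeon, Wang and Gastpar [8] treated fading with global channel knowledge. Jeon and Jung [6] obtained a non-vanishing rate by assigning each slot to a partial sum over the currently strong devices. Wu et al. [7] extended this to wideband channels. MatchAir uses their assignment idea, restricted to the few devices that a short reply can accommodate. Spreading one aggregate over several slots by thresholding appears in [9]. FedOAG and AirFL-Mem [10] instead carry unsent updates forward.

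The closest converse is that of Khisti, Hern and Narayanan [5], for modulo sums of two users. We know of no earlier converse for general codes on our channel that grows with $m$, nor of a tradeoff with the reply length.

Our proofs borrow several tools. Comparing a receiver with a statistically equivalent one is standard for delayed channel knowledge [4, 11]. The sampling inequality (F2) below is of Shearer type [12]. Averaging over the fraction of revealed inputs is related to the pinning argument of [13].

## 3 Problem Formulation

**Communication Channel Model.** After truncated channel inversion, the server receives in round $t$

$$y^t=\sum_{i\in\mathcal A^t}u_i^t+z^t,\qquad \|u_i^t\|^2\le dP,\qquad z^t\sim\mathcal N(0,I_d). \tag{1}$$

Here $\mathcal A^t$ is the set of active devices, and the noise is independent across rounds. This is the channel of [3] after rescaling, with $P=\gamma^2/(d\sigma_z^2)$ in its notation. Write $\delta_i^t=\mathbf 1\{i\in\mathcal A^t\}$.

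**Assumption 1 (Uplinks [3]).** The variables $\delta_i^t$ are mutually independent, and independent of the data and the noise. Their means $p_i^t$ are unknown and satisfy $p_i^t\ge c$, where $c\in(0,1)$.

**Aggregation Task.** Device $i$ holds $w_i=(w_{i,1},\dots,w_{i,K})$, with each $w_{i,k}\in[-1,1]^d$. The server wants $s=\sum_iw_i$, whose blocks $s_1,\dots,s_K$ are the full aggregates. The blocks may be successive updates, or parts of a model too large for one fading block. Providing all blocks in advance only strengthens the lower bounds.

**Schemes.** Fix integers $a\ge0$ and $2\le b\le m$. A scheme runs for $n$ rounds, each with the four steps of a FedOAG round.

1. *Report.* The server learns $\mathcal A^t$, and each active device sends it $a$ bits without error.
2. *Reply.* The server sends a $b$-bit message $M^t$ to all devices.
3. *Transmission.* The active devices transmit over (1).
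4. *Postponed broadcast.* The server sends an unlimited message to all devices.

Each message is an arbitrary, possibly randomized, function of what its sender has seen. Finally, the server outputs $\hat s$. The scheme has *distortion* $D$ if $\mathbb E\|\hat s-s\|^2\le KdD$ for all data and all uplinks satisfying Assumption 1.

A scheme is *scheduled* if $a=0$, step 4 is absent, and $M^t$ depends only on $\mathcal A^1,\dots,\mathcal A^t$ and the scheme's random choices. Its encoders and decoder are still arbitrary.

**Cost per Aggregate.** One round with every uplink active delivers one aggregate with distortion $1/P$. We ask for the same accuracy up to a constant. Call $r$ *achievable* if there is a $\beta$ such that, for every $P\ge1$, some scheme has $n/K\le r$ and distortion $\beta/P$. Let $r^\star$ be the infimum of achievable $r$, and let $r_{\rm sch}\ge r^\star$ be the infimum for scheduled schemes.

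## 4 Algorithm: MatchAir

### 4.1 Overview

MatchAir handles aggregates in batches of $J=2^{b-1}$. For each aggregate $k$ in the open batch, the server keeps the *pending set* $\mathcal R_k$ of devices that have not yet sent $w_{i,k}$. After seeing the active set, it chooses which aggregate to serve.

Write $\mathcal R=(\mathcal R_k)_k$, and let $\mathcal R^{k,A}$ be this state with $\mathcal R_k$ replaced by $\mathcal R_k\setminus A$. Let $\Phi(\mathcal R)$ be the least expected number of rounds needed to empty all pending sets when every $p_i^t$ equals $c$.

> **Algorithm 1: MatchAir**
>
> **Input:** $n$, $c$, and $K$ divisible by $J$.
>
> **Initialization:** Set $\hat s=0$ and open the first batch. A batch opens with every $\mathcal R_k=[m]$.
>
> In each round $t\le n$ in which a batch is open:
>
> 1. The server picks $k$ minimizing $\Phi(\mathcal R^{k,\mathcal A^t})$.
> 2. It replies with the position of $k$ in the batch and the parity of the batch number.
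> 3. Each $i\in\mathcal R_k\cap\mathcal A^t$ sends $\sqrt P\,w_{i,k}$. The other devices are silent.
> 4. The server sets $\hat s_k\leftarrow\hat s_k+y^t/\sqrt P$ and $\mathcal R_k\leftarrow\mathcal R_k\setminus\mathcal A^t$.
> 5. If all pending sets are empty, it opens the next batch, if any.

A device knows from its own history whether it belongs to $\mathcal R_k$. Thus MatchAir is a scheduled scheme.

### 4.2 Matching Pending Sets to Active Sets

Define

$$r_0\triangleq\frac1\lambda\ln\max\Big\{\frac1c,\ \frac{80m}{b}\ln\frac{em}{b}\Big\}+2+\frac1c .$$

**Lemma 1 (Batch Length).** The initial value $\Phi_0\triangleq\Phi([m],\dots,[m])$ is at most $r_0J$.

*Proof Sketch.* Serve each aggregate until its pending set takes only a fraction of $b$ bits to describe. A typical active set then contains the entire pending set of some aggregate in the batch, and serving that aggregate completes it. See Appendix A.

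**Theorem 1.** Suppose Assumption 1 holds. For every $r>r_0$ and $P>0$, MatchAir with $n=\lfloor rK\rfloor$ and sufficiently many batches has distortion $(r+1)/P$. In particular, $r_{\rm sch}\le r_0$.

## 5 Lower Bound Analysis

### 5.1 Preliminaries

Consider a scheme with distortion $D$. Take every $p_i^t=c$, and draw the $w_i$ independently and uniformly from $[-1,1]^{Kd}$. By fixing the scheme's random choices, we may assume that it is deterministic and that $\mathbb E\|\hat s-s\|^2\le KdD$ under this law. We use only this average guarantee.

Let $Q^t$ list the reports that all $m$ devices would send if active in round $t$. Define the transcript $\Pi^t=(Q^j,\mathcal A^j,y^j)_{j\le t}$ and $\Pi=\Pi^n$. It determines every downlink message and $\hat s$. Let

$$v=s+\sqrt D\,z^0,$$

where $z^0\sim\mathcal N(0,I_{Kd})$ is independent of everything else. For $S\subseteq[m]$, put

$$\phi(S)=I(w;v\mid w_{S^c}),\qquad g(S)=I(w;\Pi\mid w_{S^c}).$$

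Once the other devices' data are revealed, $\phi(S)$ measures what the server must learn about $S$, and $g(S)$ what it does learn. Set

$$C=\tfrac d2\ln(1+m^2P)+ma\ln2,\qquad \varepsilon_0=\tfrac{Kd}2\ln2 .$$

**Lemma 2.** For all $S,R\subseteq[m]$,

$$\phi(S)\ge\frac{Kd}2\ln\Big(1+\frac{|S|}{5D}\Big),\qquad I(w;v\mid\Pi,w_R)\le\varepsilon_0,\qquad 0\le g(S)\le nC .$$

### 5.2 Lower Bound Results

On a reliable channel the server can learn the sum alone, so $g(S)$ can stay close to $\phi(S)$. With random uplinks, we show that $g$ must grow by a constant multiple of $\phi$ whenever the number of unrevealed devices grows by a suitable constant factor. This continues up to about $m/b$ devices.

Let $G(p)=\mathbb E\,g(S_p)$, $\omega=\sqrt{1-c}$ and $\theta=\omega/(1+\omega)$. Note that $\bar\lambda=2\ln(1/\theta)$.

**Lemma 3 (Growth under Arbitrary Feedback).** For every scheme and $p\in(0,1]$,

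$$\mathbb E\phi(S_p)\le[G(p)-G(\theta p)]+[G(\omega p)-G(\theta\omega p)]+(K+n)d\ln2+nC\sqrt{pb}.$$

*Proof Sketch.* Split $S$ into $S_1$ and $S_2$, and add a virtual receiver that hears only $S_1$. Together with the transcript, it collects at least about $g(S_1)$ nats on $S_1$.

Now reveal the data of a random $c$-fraction $B$ of $S_2$. The virtual receiver becomes equivalent to the real one in a round where the active part of $S_2$ is $B$. Only the reply could let the devices distinguish that round from the true one. Hence, given $v$, the virtual receiver collects at most about $g(S)-\phi(S)$ nats. The transcript must supply the remainder. See Appendix C.

**Lemma 4 (Growth under Scheduling).** For every scheduled scheme there is a continuous $\tilde G:[0,\frac12]\to[0,nC]$ such that, for $p\in(0,\frac12]$,

$$\mathbb E\phi(S_p)\le\tilde G(p)-\tilde G((1-c)p)+Kd\ln2+3nC\sqrt{pb}.$$

*Proof Sketch.* Consider the joint entropy of the sum and the channel outputs for half of the devices. Adding the data of a further small set $S$ to the sum raises it by about $\phi(S)$. Adding the signals of $S$ to the outputs removes almost all of this increase. We add them one round at a time, and bound each decrease by the effect of deleting that round's active devices from $S$. See Appendix D.

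Integrating either lemma against $dp/p$ makes the differences telescope.

**Theorem 2.** Let $0<p_0<p_1\le\frac12$. Every scheme with distortion $D$ satisfies

$$\frac K2\int_{p_0}^{p_1}\mathbb E\ln\Big(1+\frac{|S_p|}{5D}\Big)\frac{dp}p\le\frac{nC}d\big(\kappa+6\sqrt{p_1b}\big)+(K+n)\ln2\cdot\ln\frac{p_1}{p_0}$$

with $\kappa=\bar\lambda$. Scheduled schemes satisfy it with $\kappa=\lambda$.

**Corollary 1 (Cost per Aggregate).** Let $\ell=\ln(m/b)$. For all $d$, $a$ and $2\le b\le m$,

$$r^\star=\Theta_c(1+\ell).$$

Moreover, as $\ell\to\infty$,

$$\frac{\ell}{\bar\lambda}-O_c(\ln\ell)\ \le\ r^\star\ \le\ r_{\rm sch}=\frac\ell\lambda+O_c(\ln\ell).$$

**Corollary 2 (Finite SNR).** Fix $c,\alpha\in(0,1)$. Suppose $P\le m^{1/\alpha}$, $ma\le d$ and $b\max\{D,1\}\le m^{1-\alpha}$. For all sufficiently large $m$, every scheme with distortion $D$ has $n/K=\Omega_{c,\alpha}(\ln m)$.

**Remark 1.**

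**On the two downlink messages.** Among scheduled schemes, a reply of $m^{o(1)}$ bits gives no first-order gain over waiting for every device. For all schemes, constant cost is possible if and only if $b=\Omega(m)$. An unlimited postponed broadcast changes the cost by at most a factor depending on $c$.

**On staleness.** Suppose one update arrives per round and active devices send their accumulated unsent updates, as in FedOAG. A device then has at most $(1-c)/c$ unsent updates on average. For independent uniform data, the server's running total has mean squared error at most $m(1-c)/(3c)$ per coordinate, apart from receiver noise.

Running totals with distortion $D$ give aggregates with distortion $4D$. Under the conditions on $P$ and $a$ in Corollary 2, and with $b=m^{o(1)}$, reducing this error by any fixed power of $m$ therefore costs $\Omega(\ln m)$ rounds per update.

**On the scope.** The bounds concern aggregation over channel (1). They are not convergence lower bounds, because learning does not require full aggregates. MatchAir uses batches of size $2^{b-1}$, and we do not claim that it is computationally efficient for large $b$.

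## 6 Numerical Evaluation

Table 2 evaluates the coefficients of $\ln(m/b)$ in Corollary 1. Their ratio bounds the first-order gain available from reports and postponed broadcasts. It tends to one as $c\to1$, but is large for small $c$.

| $c$ | Scheduled optimum $1/\lambda$ | General lower bound $1/\bar\lambda$ | Ratio |
|---|---|---|---|
| 0.10 | 9.49 | 0.695 | 13.7 |
| 0.50 | 1.44 | 0.567 | 2.54 |
| 0.90 | 0.434 | 0.351 | 1.24 |
| 0.99 | 0.217 | 0.209 | 1.04 |

*Table 2: Leading constants, computed from the formulas.*

## 7 Conclusion

Within the round structure of FedOAG, a full aggregate costs $\Theta_c(1+\ln(m/b))$ rounds. Coding across aggregates and feedback after transmission cannot change this order. We determined the leading constant for scheduled schemes. For general schemes we have only placed it between $1/\bar\lambda$ and $1/\lambda$, and its exact value remains open.

## References

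[1] B. Nazer and M. Gastpar. Computation over multiple-access channels. *IEEE Trans. Inf. Theory*, 2007.

[2] G. Zhu, Y. Wang and K. Huang. Broadband analog aggregation for low-latency federated edge learning. *IEEE Trans. Wireless Commun.*, 2020.

[3] M. Xiang, N. Michelusi, Y. C. Eldar and L. Su. Over-the-air federated learning in heterogeneous mobile wireless networks. arXiv:2609.32832, 2026.

[4] M. A. Maddah-Ali and D. Tse. Completely stale transmitter channel state information is still very useful. *IEEE Trans. Inf. Theory*, 2012.

[5] A. Khisti, B. Hern and K. Narayanan. On modulo-sum computation over an erasure multiple access channel. arXiv:1206.3138.

[6] S.-W. Jeon and B. C. Jung. Opportunistic function computation for wireless sensor networks. *IEEE Trans. Wireless Commun.*, 2016.

[7] F. Wu, L. Chen, N. Zhao, Y. Chen, F. R. Yu and G. Wei. Computation over wide-band MAC: Improved achievable rate through sub-function allocation. arXiv:1806.08632.

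[8] S.-W. Jeon, C.-Y. Wang and M. Gastpar. Computation over Gaussian networks with orthogonal components. arXiv:1310.7112.

[9] S. Tang et al. Multi-slot over-the-air computation in fading channels. arXiv:2010.13559.

[10] H. Wen, H. Xing and O. Simeone. AirFL-Mem: Improving communication-learning trade-off by long-term memory. arXiv:2310.16606.

[11] A. Vahid, M. A. Maddah-Ali and A. S. Avestimehr. Capacity results for binary fading interference channels with delayed CSIT. *IEEE Trans. Inf. Theory*, 2014.

[12] M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Trans. Inf. Theory*, 2010.

[13] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommun.*, 2008.

[14] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

## Appendix A: Analysis of MatchAir

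We use three properties of $\Phi$.

- It is monotone under inclusion of pending sets, since a policy for a larger state can be simulated on a smaller one. In particular, a policy may ignore some of its progress.
- It satisfies $\Phi(\mathcal R)\le\sum_k|\mathcal R_k|/c$, by waiting for one pending device at a time.
- For a nonempty state, conditioning on the first round gives

$$\Phi(\mathcal R)=1+\mathbb E\min_k\Phi(\mathcal R^{k,S_c}). \tag{2}$$

### A.1 Proof of Lemma 1

Let $x=m/b$ and $q_0=1/(80x\ln(ex))$. Let $j$ be the least integer for which $q\triangleq(1-c)^j\le\min\{c,q_0\}$. We bound $\Phi_0$ using a policy with three phases.

*Phase 1.* Serve each aggregate for $j$ rounds. The pending sets are then independent, each with the law $\nu$ of $S_q$.

*Phase 2.* In each of $J$ rounds, thin the active set by keeping each member with probability $q/c$. The thinned set has law $\nu$. If it equals the pending set of an unfinished aggregate, serve and finish one such aggregate. Otherwise ignore the round.

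*Phase 3.* Wait for the remaining devices one at a time.

For $E\subseteq[m]$, let $N_E$ count the pending sets equal to $E$ after Phase 1, and let $N'_E$ count the thinned sets equal to $E$. These are independent $\mathrm{Bin}(J,\nu(E))$ variables. For nonempty $E$, Phase 2 leaves $(N_E-N'_E)^+$ aggregates with pending set $E$.

Put $\sigma=1/\ln(1/q)\le\frac12$, so that $q^{1-\sigma}=eq$. The first and second moments give

$$\mathbb E(N_E-N'_E)^+\le\min\{J\nu(E),\sqrt{J\nu(E)}\}\le(J\nu(E))^{1-\sigma}\le J^{1-\sigma}(eq)^{|E|}.$$

The expected length of Phase 3 is therefore at most

$$\frac{J^{1-\sigma}}c\sum_E|E|(eq)^{|E|}=\frac{J^{1-\sigma}}c\,emq(1+eq)^{m-1}\le\frac Jc\,e^{2emq-\sigma\ln J}.$$

We have $\ln(1/q_0)\le\ln80+2\ln x\le\ln80\cdot\ln(ex)$. Since $q\ln(1/q)$ increases on $(0,1/e)$,

$$2emq\ln\frac1q\le\frac{2e\ln80}{80}\,b\le\frac b3\le\ln J .$$

Thus Phase 3 takes at most $J/c$ rounds on average, and $\Phi_0\le J(j+1+1/c)\le r_0J$. ∎

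### A.2 Proof of Theorem 1

After round $t$, let $\Psi_t$ be $\Phi$ of the current state plus $\Phi_0$ times the number of unopened batches. Let $\tau$ be the round in which the last batch finishes. Then $\Psi_0\le r_0K$, and the increments of $\Psi$ lie in $[-\Phi_0,0]$.

By Assumption 1, each active set can be coupled to contain a copy of $S_c$ independent of the past. Monotonicity and (2) show that $\Psi_{t\wedge\tau}+(t\wedge\tau)$ is a supermartingale. Its increments have absolute value at most $\Phi_0$. For $n>r_0K$, Azuma's inequality gives

$$\Pr(\tau>n)\le\exp\Big(-\frac{(n-r_0K)^2}{2n\Phi_0^2}\Big).$$

This tends to zero as $K\to\infty$, uniformly in the $p_i^t$.

The error $\hat s-s$ consists of receiver noise and unsent updates. The noise is centered, independent of the schedule, and contributes at most $nd/P$ in mean square. The unsent part vanishes if $\tau\le n$ and always has squared norm at most $Kdm^2$. The distortion is thus at most $r/P+m^2\Pr(\tau>n)$, which is at most $(r+1)/P$ for large $K$. ∎

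## Appendix B: Auxiliary Facts and Proof of Lemma 2

We use the Gaussian maximum-entropy bound, Pinsker's inequality and the entropy power inequality [14]. The last states that $e^{2h(X+Y)/k}\ge e^{2h(X)/k}+e^{2h(Y)/k}$ for independent $X,Y\in\mathbb R^k$ with densities.

**(F1)** If $\|U\|^2\le dm^2P$ and $z\sim\mathcal N(0,I_d)$ is independent of $(U,Z)$, then $0\le h(U+z\mid Z)-h(z)\le\frac d2\ln(1+m^2P)$. This also holds given each value of $Z$.

**(F2)** Let $X_1,\dots,X_k$ be independent given $Z$. Let an independent random set $S$ contain each index with probability at most $p$. Then $\mathbb E_S\,I(X_S;Y\mid Z)\le p\,I(X;Y\mid Z)$.

Indeed, the chain rule and conditional independence give $I(X_S;Y\mid Z)\le\sum_{i\in S}I(X_i;Y\mid X_{<i},Z)$. Average this over $S$.

**(F3)** If $\psi$ takes values in $[0,C]$ and $X'$ is a copy of $X$ independent of $Y$, then $|\mathbb E\psi(X,Y)-\mathbb E\psi(X',Y)|\le C\sqrt{I(X;Y)/2}$. This is Pinsker's inequality.

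*Proof of Lemma 2.* We have $\phi(S)=h(\sum_{i\in S}w_i+\sqrt Dz^0)-h(\sqrt Dz^0)$. The entropy power inequality gives the first claim, since $e^{2h(w_i)/(Kd)}=4$ and $4/(2\pi e)\ge1/5$.

The transcript determines $\hat s$, and $\mathbb E\|v-\hat s\|^2\le2KdD$. Hence

$$I(w;v\mid\Pi,w_R)=h(v\mid\Pi,w_R)-h(\sqrt Dz^0)\le h(v-\hat s)-h(\sqrt Dz^0)\le\varepsilon_0. \tag{3}$$

Write $\mathcal H^t=(\Pi^{t-1},Q^t)$. The reports are functions of $(w,\Pi^{t-1})$, and $\mathcal A^t$ is independent of $(w,\mathcal H^t)$. The chain rule gives

$$g(S)=\sum_{t=1}^n\Big[H(Q^t\mid\Pi^{t-1},w_{S^c})+h(y^t\mid\mathcal H^t,\mathcal A^t,w_{S^c})-h(z^t)\Big]. \tag{4}$$

Each summand is at most $C$ by (F1). ∎

## Appendix C: Proof of Lemma 3

Let $u_i^t(\mu)$ be the signal that device $i$ would send if it were active and received reply $\mu$. It is a function of $(w_i,\Pi^{t-1},\mu)$, and we set it to zero wherever it is undefined. The actual reply $M^t$ is a function of $(\mathcal H^t,\mathcal A^t)$.

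Fix a disjoint union $S=S_1\cup S_2$ and a set $B\subseteq S_2$, and put $R=S^c\cup B$. Define the virtual outputs

$$\tilde y^t=U^t+z^t+\tilde z^t,\qquad U^t=\sum_{i\in\mathcal A^t\cap S_1}u_i^t(M^t),$$

where the $\tilde z^t\sim\mathcal N(0,I_d)$ are new independent noises. The scheme does not observe $\tilde Y=(\tilde y^t)_t$. We bound

$$\mathcal I\triangleq I(w_{S_1};\Pi,\tilde Y\mid w_{S^c})$$

from both sides.

**(i) Lower bound.** Expand $\mathcal I$ by the chain rule, in the order $Q^t,\mathcal A^t,\tilde y^t,y^t$ within each round. Let $\mathcal G^{t-1}=(\Pi^{t-1},\tilde y^{<t},w_{S^c})$. Observe that

$$\tilde y^j=y^j-\sum_{i\in\mathcal A^j\setminus S_1}u_i^j(M^j)+\tilde z^j.$$

Given $(\Pi^{t-1},w_{S_1^c})$, knowing $\tilde y^{<t}$ is therefore equivalent to knowing $\tilde z^{<t}$, which is independent of the data and the actual run.

The reports of $S_1$ are functions of $(w_{S_1},\Pi^{t-1})$. So the term for $Q^t$ is at least

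$$H(Q^t_{S_1}\mid\mathcal G^{t-1})\ge H(Q^t_{S_1}\mid\mathcal G^{t-1},w_{S_1^c})=H(Q^t\mid\Pi^{t-1},w_{S_1^c}).$$

The term for $\tilde y^t$ equals $h(\tilde y^t\mid\mathcal G^{t-1},Q^t,\mathcal A^t)-h(z^t+\tilde z^t)$. Conditioning further on $(w_{S_1^c},\tilde z^t)$ shows that it is at least

$$h(y^t\mid\mathcal H^t,\mathcal A^t,w_{S_1^c})-h(z^t)-\tfrac d2\ln2 .$$

The remaining terms are nonnegative. By (4),

$$\mathcal I\ge g(S_1)-\tfrac{nd}2\ln2. \tag{5}$$

**(ii) Upper bound.** Since the devices' data are independent,

$$\begin{aligned}\mathcal I&\le I(w_{S_1};\Pi,v,\tilde Y\mid w_R)\\&\le I(w_{S_1};\Pi\mid w_R)+I(w;v\mid\Pi,w_R)+I(w;\tilde Y\mid\Pi,v,w_R).\end{aligned}$$

The first term equals $g(S\setminus B)-g(S_2\setminus B)$ by the chain rule. The second is at most $\varepsilon_0$.

For the third, let $\Xi^t=(\mathcal H^t,v,w_{S^c})$. The pair $(\Pi,w)$ determines every $U^t+z^t$. Thus

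$$\begin{aligned}I(w;\tilde Y\mid\Pi,v,w_R)&\le\sum_t\big[h(\tilde y^t\mid\Xi^t,\mathcal A^t,w_B)-h(\tilde z^t)\big]\\&=\sum_tI(w;\tilde y^t\mid\Xi^t,\mathcal A^t,w_B)+\tfrac{nd}2\ln2 .\end{aligned}$$

By data processing, replacing $\tilde y^t$ with $U^t+z^t$ can only increase the last sum. Combining with (5),

$$g(S_1)\le g(S\setminus B)-g(S_2\setminus B)+\varepsilon_0+nd\ln2+\sum_tI(w;U^t+z^t\mid\Xi^t,\mathcal A^t,w_B). \tag{6}$$

**(iii) Comparing the two receivers.** For $E\subseteq S$, define

$$\psi_t(\xi,\mu,E)=h\Big(\sum_{i\in E}u_i^t(\mu)+z^t\ \Big|\ \Xi^t=\xi\Big)-h(z^t)\in[0,C].$$

The set $\mathcal A^t$ is independent of $(w,\Xi^t,z^t)$. Also, $(\Xi^t,\mathcal A^t)$ determines $M^t$ and the signals of $S^c$. Therefore

$$I(w;y^t\mid\Xi^t,\mathcal A^t)=\mathbb E\,\psi_t(\Xi^t,M^t,\mathcal A^t\cap S). \tag{7}$$

Given $(\Xi^t,\mathcal A^t,w_B)$, the vector $\sum_{i\in B}u_i^t(M^t)$ is known. Add it to $U^t+z^t$, and then drop $w_B$ from the conditioning of the differential entropy. This gives

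$$I(w;U^t+z^t\mid\Xi^t,\mathcal A^t,w_B)\le\mathbb E\,\psi_t\big(\Xi^t,M^t,(\mathcal A^t\cap S_1)\cup B\big). \tag{8}$$

Now let $B$ contain each member of $S_2$ independently with probability $c$. For each $t$, it is an independent copy of $\mathcal A^t\cap S_2$. By (F3), the average of (8) over $B$ exceeds (7) by at most $C\sqrt{\iota_t/2}$, where

$$\iota_t=I(\mathcal A^t\cap S_2;\ \Xi^t,M^t,\mathcal A^t\cap S_1)\le I(\mathcal A^t\cap S;M^t\mid\mathcal H^t).$$

The inequality uses independence of the activations, and the fact that the law of $(\mathcal A^t,M^t)$ given $\Xi^t$ depends only on $\mathcal H^t$.

Finally, the chain rule and Lemma 2 give

$$\begin{aligned}\sum_tI(w;y^t\mid\Xi^t,\mathcal A^t)&\le I(w;\Pi\mid v,w_{S^c})\\&=I(w;\Pi,v\mid w_{S^c})-\phi(S)\le g(S)+\varepsilon_0-\phi(S).\end{aligned}$$

**(iv) Averaging.** Substituting these bounds into (6) yields

$$\phi(S)\le g(S)-g(S_1)+\mathbb E_B\big[g(S\setminus B)-g(S_2\setminus B)\big]+(K+n)d\ln2+C\sum_t\sqrt{\iota_t/2}.$$

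Take $S=S_p$, and place each of its members in $S_1$ independently with probability $\theta$. Each of $S_1$, $S\setminus B$ and $S_2\setminus B$ then contains devices independently, with probability $\theta p$, $\omega p$ and $\theta\omega p$, respectively. By (F2),

$$\mathbb E\,\iota_t\le p\,I(\mathcal A^t;M^t\mid\mathcal H^t)\le pb\ln2 .$$

Jensen's inequality completes the proof. ∎

## Appendix D: Proof of Lemma 4

Let $\mathbf A=(\mathcal A^1,\dots,\mathcal A^n)$. In a scheduled scheme, $\mathbf A$ determines all replies. Given $\mathbf A$, the vector

$$X_i=(w_i,\ \delta_i^1u_i^1,\ \dots,\ \delta_i^nu_i^n)$$

is a function of $w_i$ alone, so the $X_i$ are conditionally independent. Number the blocks $0,\dots,n$. Let $X_i^{[t]}$ be $X_i$ with all blocks after $t$ set to zero.

For disjoint $T,S\subseteq[m]$, define

$$N=(\sqrt Dz^0,z^1,\dots,z^n)+\sum_{i\in T}X_i,\qquad N_S^{[t]}=N+\sum_{i\in S}X_i^{[t]},$$

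and $f_t=h(N_S^{[t]}\mid\mathbf A)-h(N\mid\mathbf A)$. When averaging over sets, we put each device in $T$ with probability $\frac12$, and each remaining device in $S$ with probability $2p$, all independently. Then $S$ has the law of $S_p$.

**(i) Initial value.** The vectors $N_S^{[0]}$ and $N$ differ only in block $0$, so

$$f_0=h\Big(N_0+\sum_{i\in S}w_i\ \Big|\ N_{1:n},\mathbf A\Big)-h(N_0\mid N_{1:n},\mathbf A).$$

Conditioning on $w_T$ shows that the first term is at least $\phi(S)+h(\sqrt Dz^0)$. Since $w_{T^c}$ is independent of $(N,\mathbf A)$, the second equals $h(v\mid\Pi,w_{T^c})$. By (3),

$$f_0\ge\phi(S)-\varepsilon_0. \tag{9}$$

**(ii) Final value.** Conditional independence gives

$$f_n=I(w_S;v,y^{1:n}\mid\mathbf A,w_{(T\cup S)^c}).$$

Given $T\cup S$, each of its members lies in $S$ with probability $p/(\frac12+p)\le2p$. By (F2) and Lemma 2,

$$\mathbb Ef_n\le2p(nC+\varepsilon_0)\le2pnC+\varepsilon_0. \tag{10}$$

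**(iii) One round.** A subscript $-t$ denotes all blocks except block $t$. For a fixed realization of $\mathbf A$, put

$$\pi_t(S)=h\big(N_t\mid(N_S^{[t-1]})_{-t}\big)-h(z^t)\in[0,C].$$

The vectors $N_S^{[t-1]}$ and $N_S^{[t]}$ agree outside block $t$. In that block they equal $N_t$ and $N_t+\sum_{i\in S\cap\mathcal A^t}u_i^t$. Conditioning on $w_{S\cap\mathcal A^t}$ removes those devices from every block, so

$$h\Big(N_t+\sum_{i\in S\cap\mathcal A^t}u_i^t\ \Big|\ (N_S^{[t-1]})_{-t}\Big)\ge\pi_t(S\setminus\mathcal A^t)+h(z^t).$$

The chain rule now gives

$$f_{t-1}-f_t\le\mathbb E_{\mathbf A}\big[\pi_t(S)-\pi_t(S\setminus\mathcal A^t)\big]. \tag{11}$$

**(iv) Accounting for the replies.** For every $S'\subseteq S$, the value $\pi_t(S')$ depends on $\mathbf A$ only through

$$\mathcal J^t=(M^{1:n},\delta_T^{1:n},\delta_S^{<t}).$$

Let $B$ be an independent copy of $\mathcal A^t\cap S$. By (F3), replacing $S\setminus\mathcal A^t$ with $S\setminus B$ in (11) costs at most $C\sqrt{\iota_t/2}$, where $\iota_t=I(\delta_S^t;\mathcal J^t)$.

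Independence of the activations and the chain rule give

$$\sum_t\iota_t=I(\delta_S^{1:n};M^{1:n}\mid\delta_T^{1:n}).$$

By (F2), the average of this quantity over $S$ is at most $2p\,nb\ln2$. By Cauchy–Schwarz and Jensen's inequality, the total replacement cost is on average at most $nC\sqrt{pb}$.

Define $\tilde G(p)=\sum_t\mathbb E\,\pi_t(S)$, averaging over $T$, $S$ and $\mathbf A$. It is a polynomial in $p$ with values in $[0,nC]$ on $[0,\frac12]$. Given $T$, the set $S\setminus B$ has the law of $S$ with parameter $(1-c)p$. Summing (11) gives

$$\mathbb E(f_0-f_n)\le\tilde G(p)-\tilde G((1-c)p)+nC\sqrt{pb}.$$

Combine this with (9) and (10), and use $p\le\sqrt{pb}$. ∎

## Appendix E: Proofs of Theorem 2 and Its Corollaries

*Proof of Theorem 2.* If $0\le F\le nC$ and $0<\rho<1$, a change of variables gives

$$\int_{p_0}^{p_1}[F(p)-F(\rho p)]\frac{dp}p=\int_{\rho p_1}^{p_1}F(p)\frac{dp}p-\int_{\rho p_0}^{p_0}F(p)\frac{dp}p\le nC\ln\frac1\rho .$$

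Integrate Lemma 3 against $dp/p$ and apply this bound twice with $\rho=\theta$. For scheduled schemes, integrate Lemma 4 and apply it once with $\rho=1-c$. In both cases, use $\int_0^{p_1}3\sqrt{pb}\,dp/p=6\sqrt{p_1b}$ and the lower bound on $\phi$ from Lemma 2. Dividing by $d$ gives the claim. ∎

*Proof of Corollary 1.* Let $r$ be achievable, and take schemes with $n/K\le r$ and $D=\beta/P$. As $P\to\infty$, we have $C/d=\frac12\ln P+O(1)$. Lemma 2 gives $\phi([m])\le nC+\varepsilon_0$. Dividing by $\frac{Kd}2\ln P$ and letting $P\to\infty$ shows that $r\ge1$.

For $\ell\ge1$, choose $p_0=1/m$ and $p_1=1/(b\ell^2)$. Then $p_0<p_1\le\frac12$. Divide Theorem 2 by $\frac K2\ln P$ and let $P\to\infty$:

$$r\Big(\kappa+\frac6\ell\Big)\ge\int_{p_0}^{p_1}\Pr(S_p\ne\emptyset)\frac{dp}p\ge\int_{p_0}^{p_1}(1-e^{-mp})\frac{dp}p\ge\ell-2\ln\ell-1 .$$

Together with $r\ge1$, this proves all the lower bounds. The upper bounds follow from Theorem 1, since $r_0\le(\ell+\ln(1+\ell))/\lambda+O_c(1)$. ∎

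*Proof of Corollary 2.* Put $L=\frac\alpha2\ln m$, $p_1=1/(2b)$ and $p_0=p_1e^{-L}$. For $p\ge p_0$, we have $mp\ge\frac12e^L\max\{D,1\}$, which is at least $8$ for large $m$. Chebyshev's inequality gives $\Pr(|S_p|\ge mp/2)\ge\frac12$. Hence

$$\mathbb E\ln\Big(1+\frac{|S_p|}{5D}\Big)\ge\frac12\ln\frac{e^L}{20}\ge\frac{L-3}2 .$$

Theorem 2 now yields $\frac K4L(L-3)\le\frac{nC}d(\bar\lambda+5)+(K+n)L$. Rearranging,

$$\frac nK\ge\frac{L(L-7)}{4\big[(\bar\lambda+5)C/d+L\big]}.$$

The assumptions on $P$ and $a$ give $C/d=O_\alpha(\ln m)$, so the right side is $\Omega_{c,\alpha}(\ln m)$. ∎
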